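\documentclass[11pt,notitlepage]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\setlist{nosep}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\K}{\mathcal{K}}

\title{A near-linear-time approximation scheme for weighted completion time on capacitated parallel machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A capacitated machine runs several jobs at once, as long as their demands for a single resource sum to at most its capacity. We study non-preemptive scheduling on such machines with the objective of minimizing the weighted sum of completion times. For $M$ identical machines, Cohen, Cohen and Zaks obtained the ratios $4+O(1/M)$ for $M\ge2$ and $12+\epsilon$ for $M=1$. We give a deterministic $(1+\epsilon)$-approximation for every $M$. On $N$ jobs with $B$-bit integer data it runs in time $f(\epsilon)(N+M)B^{O(1)}$, where the exponent is an absolute constant. It is thus an efficient polynomial-time approximation scheme with a near-linear running time; a fully polynomial scheme does not exist unless $\mathcal P=\mathcal{NP}$. The scheme also handles release dates, together with arbitrary machine capacities or arbitrary machine speeds. Capacities and speeds may vary simultaneously if the machines split into a bounded number of chains, in each of which a faster machine is never smaller. Finally, we sharpen the analysis of the two list algorithms of Cohen, Cohen and Zaks on identical machines. In particular, the worst-case ratio of their hybrid algorithm is $3+O(1/M)$, and exactly $3$ when $3$ divides $M$.
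\end{abstract}

\section{Introduction}
This paper is about scheduling on machines that can be shared. A server in a data center hosts many jobs at the same time, and what limits their number is a resource such as memory. Jobs differ in their length, in the amount of the resource they hold, and in their importance, and interrupting them is often not an option. A natural goal in this setting is to minimize the weighted sum of completion times. Moreover, servers of different generations differ in size and speed, and not all jobs are available at the outset.

When a machine runs only one job at a time, the problem is well understood. The Weighted Shortest Processing Time (WSPT) rule is optimal on one machine~\cite{smith}, and its worst-case ratio on identical machines is $(1+\sqrt2)/2$~\cite{kk}. The problem is strongly $\mathcal{NP}$-hard~\cite{gj}, so it has no fully polynomial approximation scheme unless $\mathcal P=\mathcal{NP}$. The strongest standard guarantee that remains is an \emph{efficient} polynomial-time approximation scheme (EPTAS). This is a $(1+\epsilon)$-approximation whose running time is a function of $\epsilon$ times a polynomial of fixed degree, whereas in an ordinary PTAS the degree may grow with $1/\epsilon$. Skutella and Woeginger~\cite{sw} gave an EPTAS for identical machines, and Epstein and Levin~\cite{el} gave one for machines with speeds and jobs with release dates.

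For identical capacitated machines, Im, Naghshnejad and Singhal~\cite{im} obtained a constant ratio in the unweighted case. Cohen, Cohen and Zaks~\cite{ccz} treated weights. They showed that the Weighted Smallest Volume First (WSVF) rule has ratio at most $1+\frac1{1-\alpha}$ if no job demands more than an $\alpha$ fraction of a machine. From this they derived Hybrid-WSVF, a $(4+O(1/M))$-approximation for $M\ge2$ machines, and they gave a separate $(12+\epsilon)$-approximation for one machine.\footnote{We quote the arXiv version of~\cite{ccz}. The lower-order term is printed there as $o(1/M)$; the proof gives $O(1/M)$.} We show that the capacitated problem has an EPTAS, and that this remains true in a considerably wider model.

\subsection{Contributions and Techniques}
Say that one machine \emph{dominates} another if it is at least as fast and has at least the same capacity. Suppose that the machines are partitioned into $\kappa$ chains under this order. One can take $\kappa=1$ if all speeds are equal, or if all capacities are equal. Our results are as follows.
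\begin{enumerate}
\item A deterministic $(1+\epsilon)$-approximation for jobs with release dates on machines with capacities and speeds. It runs in time $f(\kappa,\epsilon)(N+M)B^{O(1)}$ on $N$ jobs and $M$ machines with $B$-bit integer data (Theorem~\ref{thm:main}). Capacities and speeds are not augmented.
\item On identical machines without release dates, WSVF has ratio at most
\[
\frac{1+\sqrt{1+(1-2\alpha)^2}}{2(1-\alpha)}\quad\text{for }\alpha\le\tfrac12,
\qquad\text{and}\qquad \frac1{1-\alpha}\quad\text{for }\tfrac12\le\alpha<1
\]
(Theorem~\ref{thm:wsvf}). This improves on $1+\frac1{1-\alpha}$ for every $\alpha$, and it is tight in the limit $\alpha\to0$.
\item In the same setting, the worst-case ratio of Hybrid-WSVF is $3+O(1/M)$. It equals $3$ when $3$ divides $M$ (Theorem~\ref{thm:hybrid}).
\end{enumerate}
The first item is the main result. We know of no earlier EPTAS for the problem, even for one machine without release dates. The function $f$ is enormous, so the scheme is of theoretical interest. The other two items concern practical algorithms and are proved in the appendix.

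The scheme begins with a greedy constant-factor schedule and uses it to split the jobs into independent phases. Within a phase it suffices to solve a problem with a bounded time horizon, up to an additive error. The difficulty is that time can be stretched slightly but capacity cannot, so demands cannot be rounded geometrically.

We address this by arranging the jobs in \emph{tracks}, each of which reserves a fixed amount of the resource during one of a constant number of time windows. Only a constant number of the highest tracks in each window have to be known exactly, and the others can be left to a linear program. After rounding, a phase with $n$ jobs has polylogarithmically many distinct demands. All but a constant number of its machines lie in large groups of identical machines, for which the linear program also chooses the highest tracks. What remains to be enumerated is a constant number of heights. This gives $(\log n)^{c}$ possibilities with $c$ depending on $\kappa$ and $\epsilon$, which is $o(n)$. A single packing lemma serves both to put the short jobs of an optimal schedule into tracks and to round the linear program on the large groups.

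\subsection{Prior Work}
A journal version of~\cite{ccz} with an empirical study appeared as~\cite{cczj}. One capacitated machine corresponds to the scheduling of rigid parallel jobs, for which Schwiegelshohn~\cite{schw} obtained the non-preemptive ratio $7.11$. If, in addition, all jobs have unit length, the problem is minimum weighted sum bin packing. That special case has a PTAS~\cite{elbin}; see also Sagnol~\cite{sagnol}. Fan and Liang~\cite{fl} gave an $8R(1+\epsilon)$-competitive online algorithm for identical machines with $R$ resources. For the makespan objective, see Edler et al.~\cite{edler}. In the non-capacitated setting with release dates, the EPTAS of~\cite{el} was preceded by the schemes of Afrati et al.~\cite{afrati} and of Chekuri and Khanna~\cite{ckrel}.

Several of our tools have earlier sources. Splitting a min-sum problem into geometrically growing phases is a technique of Sitters~\cite{sitters}. Skachkov and Dorn~\cite{sd} read the phases off a constant-factor solution, as we do, in their EPTAS for Euclidean minimum latency. Our greedy schedule combines doubling intervals~\cite{hssw} with the WSVF order of~\cite{ccz}.

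The reduction to few job types follows the multiple knapsack scheme of Chekuri and Khanna~\cite{ckmkp}. Aleman Espinosa, Ibrahimpur and Swamy~\cite{ais} likewise combine few types with enumeration on a constant number of machines. The grouping of machines is adapted from work on multiple knapsack~\cite{jansen,fknrs}. The packing lemma builds on linear grouping~\cite{fvl} and on the strip packing scheme of Kenyon and R\'emila~\cite{kr}, and the rounding of assignments follows Shmoys and Tardos~\cite{st}. The argument in the appendix is a capacitated relative of the recent proof of the Kawaguchi--Kyan bound by von Aspern, Schulz and Vairo~\cite{asv}.

\section{Formal Problem Definition}
There are $N$ jobs and $M$ machines. Job $j$ has a processing requirement $p_j>0$, a demand $d_j>0$, a weight $w_j>0$ and a release date $r_j\ge0$. Its \emph{volume} is $v_j=p_jd_j$. Machine $i$ has a capacity $b_i>0$ and a speed $\sigma_i>0$. We assume that $\max_jd_j\le\max_ib_i$.

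A schedule gives each job $j$ a machine $i$ and a start time $s_j\ge r_j$. The job then runs during $[s_j,c_j)$, where $c_j=s_j+p_j/\sigma_i$. Let $G^i(t)$ denote the set of jobs that run on machine $i$ at time $t$. The schedule is feasible if
\[
\sum_{j\in G^i(t)}d_j\le b_i\qquad\text{for all $i$ and $t$.}
\]
Its cost is $\sum_jw_jc_j$. We write $\OPT$ for the minimum cost and $c_j^*$ for the completion times in a fixed optimal schedule. The \emph{basic model} of~\cite{ccz} has equal capacities, unit speeds and $r_j=0$.

Machine $i$ dominates machine $i'$ if $b_i\ge b_{i'}$ and $\sigma_i\ge\sigma_{i'}$. A \emph{chain} is a sequence of machines in which each dominates the next. The input includes a partition of the machines into $\kappa$ chains. The entire content of a machine can be moved, with the same start times, to an empty machine that dominates it. This preserves feasibility and delays no completion.

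For running times, we assume that all input numbers, including $N$ and $M$, are integers below $2^B$. The exponent in $B^{O(1)}$ is always an absolute constant. We write $x^+=\max\{x,0\}$.

\section{Bounded-Horizon Algorithm and Analysis}\label{sec:bounded}
In this section we are given $n$ jobs of total weight $W$, a horizon $H>0$ and an accuracy $\eta\in(0,1)$. A \emph{partial schedule} is a feasible schedule of a subset $S$ of the jobs. Its \emph{reward} is $\sum_{j\in S}w_j(H-c_j)^+$. We aim to maximize the reward up to an additive error of $\eta HW$. The notation $O_*(\cdot)$ hides computable factors that depend only on $\kappa$ and $\eta$, and $H$ is a rational number with $O_*(B)$ bits. We scale time so that $H=1$, and we set
\[
\delta=\frac1{\lceil20/\eta\rceil},\qquad q=2\delta^{-12/\delta-1},\qquad m_0=q^3/\delta .
\]

\paragraph{Rounding.} The algorithm first simplifies the instance in four steps. Throughout, $n$ and $W$ keep their original values.
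\begin{enumerate}[label=(R\arabic*)]
\item Keep only the first $n$ machines of each chain. Cut each chain, starting from its strongest machine, into batches of sizes $\nu_1,\nu_2,\dots$, where $\nu_i=m_0$ for $i\le1/\delta$ and $\nu_{i}=\lfloor(1+\delta)\nu_{i-1}\rfloor$ for $i>1/\delta$. The last batch may be incomplete. Each machine in the first $1/\delta$ batches forms a \emph{single} group. Each later complete batch forms a \emph{large} group, and its machines are all given the capacity and speed of its weakest machine. A later incomplete batch is discarded. We write $m_g$, $b_g$ and $\sigma_g$ for the number of machines, the capacity and the speed of group $g$.
\item Discard the jobs with $r_j\ge1$ or $p_j>\max_g\sigma_g$. Round release dates up to multiples of $\delta$. Let $i_{\max}$ be the least integer with $(1+\delta)^{-i_{\max}}\le\delta/n$. Round each $p_j$ up to the nearest number of the form $\sigma_g(1+\delta)^{-i}$, where $g$ is a group and $0\le i\le i_{\max}$.
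\item Discard the jobs with $w_j<\delta W/n$. Round the other weights down to the form $(1+\delta)^i\delta W/n$ with integer $i\ge0$.
\item Jobs that now agree in $(p_j,r_j,w_j)$ form a class. Sort each class by non-increasing demand. If it has $n'$ jobs, cut it into runs of $\lfloor\delta n'\rfloor+1$ consecutive jobs, the last run possibly shorter. Raise every demand to the largest demand in its run.
\end{enumerate}
Jobs that agree in all four rounded parameters form a \emph{type}. Type $\theta$ has $n_\theta$ jobs with parameters $p_\theta,d_\theta,w_\theta,r_\theta$. Let $h_1<\dots<h_D$ be the distinct rounded demands, and let $h_0=0$.

\paragraph{Windows and tracks.} The algorithm tries each \emph{scale} $\Delta\in\{\delta^{6},\delta^{12},\dots,\delta^{6/\delta}\}$. Let $\gamma=\delta^4\Delta$. Starting at time $0$, lay out $1/\Delta$ consecutive half-open \emph{slots}. Each slot consists of $(1+3\delta)\delta^{-4}$ half-open \emph{cells} of length $(1+2\delta)\gamma$. A slot therefore has length $\tau\Delta$, where
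\[
1+3\delta\le\tau=(1+2\delta)(1+3\delta)\le1+6\delta .
\]
A \emph{long window} is a union of one or more consecutive slots, and a \emph{short window} is a cell. Let $\K$ be the set of windows, and let $e_k$ be the right endpoint of window $k$. There are at most $\Delta^{-2}$ windows of each kind, so $|\K|\le\delta q$.

Type $\theta$ is \emph{allowed} in window $k$ on group $g$ if $k$ starts no earlier than $r_\theta$ and one of the following holds.
\begin{itemize}
\item The window is long, and its length is at least $p_\theta/\sigma_g$. The \emph{size} of such a job is $a_{\theta gk}=1$.
\item The window is short, and $p_\theta/\sigma_g\le\delta\gamma$. The size is then $a_{\theta gk}=p_\theta/(\sigma_g\gamma)\le\delta$.
\end{itemize}
A \emph{track} for $(g,k)$ is a set of allowed jobs. It consists of one job if $k$ is long, and it has total size at most $1+2\delta$ if $k$ is short. In both cases its jobs can run one after another inside $k$. The \emph{height} of a track is its largest demand, and its \emph{value} is its total weight times $(1-e_k)^+$. A set of tracks \emph{fits} on a machine if, at every time, the tracks whose windows contain that time have total height at most the capacity. Tracks that fit yield a partial schedule whose reward is at least their total value.

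\paragraph{Patterns.} A \emph{profile} is a non-increasing function $Z:(0,\infty)\to[0,\infty)$ that is constant on each interval $(h_{i-1},h_i]$ and vanishes beyond $h_D$. The profile of a set of tracks counts, at $h$, the tracks of height at least $h$. Its integral is their total height. A \emph{pattern} for capacity $b$ is a family of profiles $(Z_k)_{k\in\K}$ such that
\begin{align}
&\sum_{k\ni t}\int Z_k\le b&&\text{for every time }t,\label{eq:p1}\\
&\min\{Z_k(h),q\}\in\mathbb Z&&\text{for all }k\text{ and }h.\label{eq:p2}
\end{align}
Informally, the $q$ highest tracks of each window are integral and the others may be fractional. The \emph{head} of a pattern is the family $(\min\{Z_k,q\})_{k\in\K}$. There are at most $(D+1)^{q|\K|}$ heads. The patterns with a given head $\phi$ form a polytope $\{Z:A_\phi Z\le u_\phi\}$ in the variables $Z_k(h_i)$. Its constraints are non-negativity, monotonicity, \eqref{eq:p1}, the equations $Z_k(h_i)=\phi_k(h_i)$ where $\phi_k(h_i)<q$, and the inequalities $Z_k(h_i)\ge q$ elsewhere.

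\paragraph{The linear program.} Fix a scale and a head for every single group. There is a variable $x_{\theta gk}\ge0$ for every allowed triple, and a family of profiles $F^g$ for every group.
\begin{align*}
\text{(LP)}\qquad\max\ &\sum_{\theta,g,k}w_\theta(1-e_k)^+x_{\theta gk}\\
\text{s.t. }&\sum_{g,k}x_{\theta gk}\le n_\theta&&\text{for all }\theta,\\
&\sum_{\theta:\,d_\theta\ge h_i}a_{\theta gk}x_{\theta gk}\le F^g_k(h_i)&&\text{for all }g,k\text{ and }i\ge1,\\
&F^g\text{ is a pattern for $b_g$ with the chosen head}&&\text{for single }g,\\
&F^g\in m_g\cdot\operatorname{conv}\{\text{patterns for }b_g\}&&\text{for large }g.
\end{align*}
The last condition is written in the usual way for a union of polytopes~\cite{balas}: $F^g=\sum_\phi Y^\phi$, where $A_\phi Y^\phi\le y_\phi u_\phi$, $y_\phi\ge0$ and $\sum_\phi y_\phi=m_g$. If $y_\phi=0$, then non-negativity and \eqref{eq:p1} force $Y^\phi=0$. Otherwise $Y^\phi/y_\phi$ is a pattern.

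\medskip
\begin{algorithm}[H]
\caption{\textsc{BoundedHorizon}}
Round the instance by (R1)--(R4)\;
Solve (LP) for every scale and every choice of heads, and keep a solution of largest value\;
Turn this solution into tracks (Lemma~\ref{lem:tracks})\;
On each single group, keep the tracks selected by Claim~\ref{clm:single}\;
On each large group $g$, pack the tracks by Lemma~\ref{lem:pack} and keep the $m_g$ most valuable machines\;
\end{algorithm}

\begin{theorem}\label{thm:bounded}
\textsc{BoundedHorizon} returns a partial schedule whose reward is at least the maximum reward minus $\eta HW$. If the chains are given in sorted order, it runs in time $O_*(n)\,B^{O(1)}$.
\end{theorem}

To prove Theorem~\ref{thm:bounded}, we bound the loss in each line of the algorithm. We start with the rounding.

\begin{lemma}\label{lem:round}
Steps (R1)--(R4) decrease the maximum reward by at most $8\delta W$. A partial schedule of the rounded instance is feasible for the original instance and has at least the same reward there. The rounded instance has $O_*(1)$ single groups, $O_*(\log 2n)$ groups and $O_*(\log^32n)$ types.
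\end{lemma}
\begin{proof}
The second statement holds because machines only become weaker, processing requirements, demands and release dates only grow, and weights only shrink.

There are at most $\kappa m_0/\delta$ single groups. Since $\nu_{i}\ge(1+\delta/2)\nu_{i-1}$ for $i>1/\delta$, there are $O_*(\log2n)$ groups, and hence $O_*(\log^22n)$ values of $p_j$. There are $O_*(\log2n)$ weights and $O_*(1)$ release dates, and each class has at most $1/\delta$ runs. This proves the third statement.

For the first statement, we follow a partial schedule through the four steps. Its reward is at most $W$, and before each step we may delete the jobs with $c_j\ge1$.

\emph{Step (R1).} Move the content of the $i$th used machine of each chain to the $i$th machine of that chain. Now only the first $n$ machines are used. Consider a chain with more than $1/\delta$ batches; the other chains need no change. Among its first $1/\delta$ batches, empty the batch $i_0$ of least reward. Then, for $i=i_0+1,i_0+2,\dots$, move the contents of the $\nu_{i-1}$ most rewarding machines of batch $i$ (all of them, if there are fewer) to batch $i-1$, and delete the rest. Even the weakest machine of batch $i-1$ dominates all of batch $i$. Emptying batch $i_0$ loses at most a $\delta$ fraction of the chain's reward. So do the deletions, because $\nu_{i-1}\ge(1-\delta)\nu_i$. The last batch ends up empty, and the loss is at most $2\delta W$.

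\emph{Step (R2).} The discarded jobs do not occur in the schedule. Let $n_j$ be the number of scheduled jobs that complete by time $s_j$, and start job $j$ at
\[
s'_j=\delta+(1+\delta)s_j+\delta n_j/n .
\]
This respects the rounded release date. If $j$ runs on group $g$, then $p_j\le\sigma_g$, so its rounded running time is at most $(1+\delta)p_j/\sigma_g+\delta/n$. Its new completion time therefore satisfies
\[
c'_j\le\delta+(1+\delta)c_j+\delta(n_j+1)/n\le c_j+3\delta .
\]
If $c_j\le s_{j'}$, then $n_{j'}\ge n_j+1$, and so $c'_j\le s'_{j'}$. Thus jobs that now run simultaneously on a machine overlapped pairwise before. Pairwise overlapping intervals have a common point, so the capacity is respected. The loss is at most $3\delta W$.

\emph{Step (R3).} Discarding jobs and rounding weights each lose at most $\delta W$.

\emph{Step (R4).} In a class of $n'$ jobs, let $u=\lfloor\delta n'\rfloor$. For $i>u$, the new demand of the $i$th job is at most the old demand of the $(i-u)$th job. Let the former take the place of the latter whenever the latter is scheduled. Only the places of the last $u$ jobs are lost, and these jobs carry at most a $\delta$ fraction of the weight of the class. The loss is at most $\delta W$.
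\end{proof}

Next we show that a fractional combination of many patterns can be realized with few additional machines. Only the windows and heights of the tracks matter here. We use the lemma twice, with different $\K$ and $q$.

\begin{lemma}\label{lem:pack}
Let $\K$ be any non-empty finite set of windows, let $q$ be any integer with $|\K|\le\delta q$, and define patterns with respect to these. Let $F=\sum_Ly_LZ^L$ be a finite combination of patterns for capacity $b$, with $y_L\ge0$ and $\sum_Ly_L=m>0$. Consider a set of tracks whose profile $T_k$ in each window $k$ satisfies $T_k\le\lceil F_k\rceil$. Then the tracks fit on at most $(1+2\delta)m+q^3$ machines of capacity $b$.
\end{lemma}
\begin{proof}
Call a height $h$ \emph{tall} if $h>b/q$, and \emph{low} otherwise. Every pattern satisfies $hZ_k(h)\le\int Z_k\le b$. For tall $h$ this gives $Z_k(h)<q$, so $Z_k(h)$ is an integer by \eqref{eq:p2}, and $F_k(h)<qm$. For $h>b$ it gives $Z_k(h)=0$, so every track has height at most $b$.

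\emph{Opening machines.} Let $\mu=m/q$. For each $k$ and each $i=1,\dots,q^2$, let $h_{k,i}$ be the largest $h$ with $F_k(h)\ge i\mu$, if there is one. The quantities $\sum_Ly_L$, $F_k(h_{k,i})$ and $\int F_k$ are linear in $y$, and there are at most $E=1+|\K|(q^2+1)$ of them. Take a basic solution $y'\ge0$ that gives all of them the same values as $y$. It has at most $E$ non-zero entries. Open $\lceil y'_L\rceil$ machines labeled with the pattern $Z^L$. This makes $m'\le m+E$ machines. Let $F'$ be the sum of their labels. Then $\int F'_k\ge\int F_k$, and
\begin{equation}\label{eq:tall}
F'_k(h)>F_k(h)-\mu\qquad\text{for every tall }h .
\end{equation}
To see \eqref{eq:tall}, let $i=\lfloor F_k(h)/\mu\rfloor<q^2$. The case $i=0$ is trivial. Otherwise $h\le h_{k,i}$, and so $F'_k(h)\ge F'_k(h_{k,i})\ge F_k(h_{k,i})\ge i\mu$.

\emph{The highest tracks.} In each window, give each of the $\lceil\mu\rceil$ highest tracks (all tracks, if there are fewer) a new machine of its own. The remaining tracks have the profile $T'_k=(T_k-\lceil\mu\rceil)^+$. Since $\lceil\mu\rceil\ge1$, we have $T'_k\le F_k$ everywhere. For tall $h$ the number $F'_k(h)$ is an integer, so \eqref{eq:tall} gives $T'_k(h)\le F'_k(h)$.

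\emph{Tall tracks.} On a machine labeled $Z$, call $\int Z_k$ the \emph{budget} of window $k$. On tall heights, $Z_k$ coincides with the profile of a multiset of tall heights, which we call \emph{places}. Their sum is at most the budget. Sort the remaining tall tracks of window $k$, and the places of window $k$ on all $m'$ machines, by non-increasing height. Since $T'_k\le F'_k$ on tall heights, the $i$th track can take the $i$th place. No budget is exceeded.

\emph{Low tracks.} Add the remaining low tracks of window $k$ one at a time, each to a machine on which the total height in window $k$ is still strictly below the budget. Such a machine exists, because $\int T'_k\le\int F_k\le\int F'_k$. Afterwards, wherever a budget is exceeded, remove the last track added. Now all budgets are respected, so the tracks on the labeled machines fit by \eqref{eq:p1}. At most $|\K|m'$ low tracks were removed. Any $q$ of them fit on one machine, so they need at most $\delta m'+1$ new machines.

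The total number of machines is at most
\[
(1+\delta)(m+E)+1+|\K|(m/q+1)\le(1+2\delta)m+(1+\delta)E+1+\delta q .
\]
Since $\delta\le1/10$ and $q\ge10$, the last three terms sum to at most $0.11q^3+0.21q+2.1\le q^3$.
\end{proof}

The first use of Lemma~\ref{lem:pack} treats the cells of one slot as machines. It shows that (LP) is almost a relaxation of the problem.

\begin{lemma}\label{lem:lp}
For some scale and some choice of heads, the value of (LP) is at least the maximum reward of the rounded instance minus $9\delta W$.
\end{lemma}
\begin{proof}
Take an optimal partial schedule of the rounded instance, with $c_j\le1$ for all its jobs. Let $\ell_j=c_j-s_j$. For a scale $\Delta$, call job $j$ \emph{long} if $\ell_j\ge\Delta/\delta$, \emph{short} if $\ell_j\le\delta\gamma=\delta^5\Delta$, and \emph{medium} otherwise. The intervals $(\delta^5\Delta,\Delta/\delta)$ of the $1/\delta$ scales are disjoint. Hence for some scale the medium jobs weigh at most $\delta W$. Fix this scale and delete them.

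We treat each machine separately; let $g$ be its group. Call $[(t-1)\Delta,t\Delta)$ the $t$th \emph{period}, for $t=1,\dots,1/\Delta$. The work done in period $t$ will be moved to slot $t$.

\emph{Long jobs.} Let $t_1,\dots,t_2$ be the periods contained in $[s_j,c_j)$. Their total length is at least $\ell_j-2\Delta\ge(1-2\delta)\ell_j$. The window formed by slots $t_1,\dots,t_2$ thus has length at least $(1+3\delta)(1-2\delta)\ell_j\ge\ell_j$. It starts no earlier than $s_j$ and ends by $\tau c_j$. Give $j$ its own track in this window.

\emph{Short jobs.} Fix a period $t$. Let $b'$ be $b_g$ minus the total demand of the long jobs that run throughout this period. For a time $u$ in the period, let $Z^u(h)$ be the number of short jobs of demand at least $h$ that run at time $u$. This profile is integral and $\int Z^u\le b'$. It is therefore a pattern for capacity $b'$ with a single window and with $1/\delta$ in place of $q$. Let
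\[
F=\frac1\gamma\int_{(t-1)\Delta}^{t\Delta}Z^u\,du .
\]
This is a finite combination of patterns whose coefficients sum to $\Delta/\gamma=\delta^{-4}$. If $\xi_{j}$ denotes the fraction of job $j$ that is processed in the period, then
\begin{equation}\label{eq:pour}
F(h)=\sum_{j\text{ short},\ d_j\ge h}\xi_{j}\,\ell_j/\gamma .
\end{equation}

Create empty tracks whose nominal heights have the profile $\lceil F\rceil$. By Lemma~\ref{lem:pack}, they can be split into at most $(1+2\delta)\delta^{-4}+\delta^{-3}=(1+3\delta)\delta^{-4}$ sets, each of total height at most $b'$. Give each set its own cell of slot $t$. Pour the job fractions, in order of non-increasing demand, into these tracks, in order of non-increasing height. Each track receives total size at most $1$ and is filled before the next one is used; fractions are split when necessary. By \eqref{eq:pour}, the jobs of demand at least $h$ use only the first $\lceil F(h)\rceil$ tracks, whose heights are at least $h$. So in each cell, the total size of the fractions of demand at least $h$ is at most the number of tracks of height at least $h$.

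Suppose that $\xi_j>0$. Then $r_j<t\Delta$, and $r_j$ is a multiple of $\Delta$, so $r_j\le(t-1)\Delta$. Hence $j$ is allowed in the cells of slot $t$. These cells end by $\tau t\Delta\le\tau(c_j+\Delta)$.

\emph{The solution.} By the choice of $b'$, the tracks built for a machine fit on it. Their profiles are integral, so they form a pattern. Let $F^g$ be the sum of these patterns over the machines of group $g$. For a single group, choose the head of its pattern. Let $x_{\theta gk}$ be the total amount of jobs of type $\theta$ placed in window $k$ on group $g$. This solution is feasible for (LP). Every long or short job $j$ is fully assigned to windows that end by $\tau(c_j+\Delta)\le c_j+8\delta$. Together with the medium jobs, the loss is at most $9\delta W$.
\end{proof}

We now go in the opposite direction and turn a solution of (LP) into tracks.

\begin{lemma}\label{lem:tracks}
From a feasible solution of (LP) one can construct pairwise disjoint tracks whose total value is at least the value of the solution, such that the tracks for each pair $(g,k)$ have profile at most $\lceil F^g_k\rceil$.
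\end{lemma}
\begin{proof}
Let $\lambda_{gk}(h)=\sum_{\theta:d_\theta\ge h}a_{\theta gk}x_{\theta gk}$, which is at most $F^g_k(h)$. Split each $x_{\theta gk}$ into $\lfloor x_{\theta gk}\rfloor$ whole jobs and at most one \emph{piece} of amount $\xi\in(0,1)$. We arrange the pieces in lists.

For a long window $k$, the pieces of $(g,k)$ form one list, ordered by non-increasing demand.

For a short window $k$, lay out the whole jobs and pieces of $(g,k)$ consecutively on $[0,\infty)$, by non-increasing demand. Each occupies an interval whose length is its size times its amount. Those whose intervals start in $[i-1,i)$ form the $i$th track. The intervals of a track have total length at most $1+\delta$, and demands of at least $h$ occur only in the first $\lceil\lambda_{gk}(h)\rceil$ tracks. The pieces of each track form one list, ordered by non-increasing size.

Consider new amounts $\xi'\in[0,1]$ subject to $\sum_{P}\xi'\le\lceil\sum_P\xi\rceil$, where $P$ ranges over all prefixes of the lists and over the sets of all pieces of one type. These sets form two laminar families. The incidence matrix of the union of two laminar families is totally unimodular~\cite[Chapter~41]{schrijver}. Since $\xi$ is feasible, there is a feasible $0$--$1$ vector $\xi'$ whose objective value is at least that of $\xi$. Replace the pieces with $\xi'=1$ by whole jobs and delete the other pieces.

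Type $\theta$ is now used at most $\lceil\sum_{g,k}x_{\theta gk}\rceil\le n_\theta$ times. In a long window, the prefix constraints leave at most $\lceil\lambda_{gk}(h)\rceil$ jobs of demand at least $h$, and we give each job its own track. Finally, consider a short track whose pieces have sizes $a_1\ge\dots\ge a_u$, and let $a_{u+1}=0$. Its total size grows by
\[
\sum_{i=1}^ua_i(\xi'_i-\xi_i)=\sum_{i=1}^u(a_i-a_{i+1})\sum_{i'\le i}(\xi'_{i'}-\xi_{i'})\le a_1\le\delta ,
\]
so it is at most $1+2\delta$, as required. Empty tracks are dropped.
\end{proof}

A single group has no spare machine to absorb the ceiling in Lemma~\ref{lem:tracks}. This is where the integral head is needed.

\begin{claim}\label{clm:single}
Let $Z$ be a pattern for capacity $b$, and consider tracks with profiles $T_k\le\lceil Z_k\rceil$. Then a subset of the tracks with at least a $1-1/q$ fraction of their value fits on one machine of capacity $b$.
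\end{claim}
\begin{proof}
In every window with more than $q$ tracks, delete the least valuable of the $q$ highest tracks. This loses at most a $1/q$ fraction of the value. By \eqref{eq:p1}, it suffices to show that the new profile $T'_k$ is at most $Z_k$. If $Z_k(h)<q$, then $Z_k(h)$ is an integer, so $T_k(h)\le Z_k(h)$. If $T_k(h)\le q\le Z_k(h)$, there is nothing to prove. If $T_k(h)>q$, then the deleted track has height at least $h$, so $T'_k(h)\le\lceil Z_k(h)\rceil-1\le Z_k(h)$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:bounded}}
By Lemmas~\ref{lem:round}, \ref{lem:lp} and~\ref{lem:tracks}, the value of the tracks is at least the maximum reward minus $17\delta W$. A single group loses at most a $1/q\le\delta$ fraction of its value by Claim~\ref{clm:single}. A large group has $m_g\ge q^3/\delta$, so Lemma~\ref{lem:pack} uses at most $(1+3\delta)m_g$ machines. Keeping the best $m_g$ of them loses at most a $3\delta$ fraction. The total value is at most $W$, so the overall loss is at most $20\delta W\le\eta W$.

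We turn to the running time. There are $O_*(1)$ scales, windows and single groups, and $O_*(\log^32n)$ groups, types and distinct demands. Hence the number of linear programs and their dimensions are at most $(c\log2n)^c$ for some $c=O_*(1)$. Their coefficients have $O_*(B)$ bits. The vector $\xi'$ in Lemma~\ref{lem:tracks} and the basic solutions in Lemma~\ref{lem:pack} come from linear programs whose encoding lengths are polynomial in that of (LP). All of this takes time $(c'\log2n)^{c'}B^{O(1)}$ with $c'=O_*(1)$. For fixed $c'$, the ratio $(c'\log2n)^{c'}/n$ is bounded over $n\ge1$, so this time is $O_*(n)B^{O(1)}$.

The rest of the algorithm sorts and scans $O_*(n)$ jobs, tracks, places and machines. These steps need only numbers of $O_*(B)$ bits, because the longer rationals produced by linear programming enter them in just two ways. Budgets are compared only with integers, so their floors and ceilings suffice. In the layout of Lemma~\ref{lem:tracks}, the position at which the whole jobs of a type begin can be rounded down to a multiple of $1/z$, where $z$ is the denominator of their size; this changes no job's track. Both truncations are done once per pattern or per allowed triple.
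\end{proofof}

\section{Approximation Scheme for all Instances}
In this section we remove the horizon and convert the additive error into a relative one. A constant-factor schedule determines in which phase each job is handled. It also serves as a fallback for the jobs that \textsc{BoundedHorizon} leaves out.

The constant-factor schedule is built as follows. For every integer \emph{level} $\ell$ and every machine $i$, there is a bin $(\ell,i)$. Job $j$ is \emph{admissible} for this bin if $d_j\le b_i$ and $r_j+p_j/\sigma_i\le2^\ell$. The bin is \emph{open} while its jobs have total volume less than $2\cdot2^\ell\sigma_ib_i$. We take the jobs in non-decreasing order of $v_j/w_j$, and put each into an open admissible bin of least level. Let $\ell_j$ be the level of job $j$, and let $\bar c_j=16\cdot2^{\ell_j}$. Lemma~\ref{lem:seed} below turns the bins into a schedule $A$ that completes every job $j$ by time $\bar c_j$.

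Assume that $1/\epsilon$ is an integer, and let $L=192/\epsilon^2$. For a shift $u\in\{0,\dots,L-1\}$ and an integer $k$, define
\[
T_k=2^{u+kL},\qquad J_k=\{j:T_{k-1}<\bar c_j\le T_k\},\qquad H_k=T_k/\epsilon,\qquad O_k=3H_{k-1}.
\]
We call $J_k$ the $k$th \emph{phase} and denote its weight by $W_k$.

\medskip
\begin{algorithm}[H]
\caption{\textsc{Phases}}
Compute the schedule $A$ and the numbers $\bar c_j$\;
Choose the shift $u$ that minimizes $\sum_kO_kW_k$\;
\ForEach{non-empty phase $J_k$}{
Run \textsc{BoundedHorizon} on $J_k$ with horizon $H_k$ and $\eta=2^{-L}$\;
Keep the jobs that complete by $H_k$, and delay their schedule by $O_k$\;
Schedule the other jobs of $J_k$ as in $A$, delayed by $O_k+H_k$\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider jobs with release dates and capacitated machines with speeds that are partitioned into $\kappa$ chains. \textsc{Phases} returns a feasible schedule of cost at most $(1+3\epsilon)\OPT$ in time $f(\kappa,\epsilon)(N+M)B^{O(1)}$, where $f$ is a computable function. Hence the problem has a deterministic EPTAS for every fixed $\kappa$, and in particular in the basic model with any number of machines.
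\end{theorem}

We first analyze the greedy schedule.

\begin{lemma}\label{lem:seed}
In time $(\kappa N+M)B^{O(1)}$ one can compute the bins and a feasible schedule $A$ that completes each job $j$ by time $\bar c_j$. Moreover, $\sum_jw_j\bar c_j\le64\,\OPT$.
\end{lemma}
\begin{proof}
A job that is admissible for bin $(\ell,i)$ has volume at most $2^\ell\sigma_ib_i$. The final volume of the bin is thus at most $3\cdot2^\ell\sigma_ib_i$. View its jobs as rectangles of length $p_j/\sigma_i$ and height $d_j$. The next-fit decreasing shelf algorithm packs rectangles of length at most $T$, height at most $b$ and total area $S$ into a strip of height $b$ and length at most $2S/b+T$~\cite{cgjt}. Here this length is at most $7\cdot2^\ell$. Schedule $A$ runs the bin on machine $i$ during $[7\cdot2^\ell,14\cdot2^\ell)$. These intervals are disjoint for different levels, and the release dates are respected.

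Let $U_\ell$ be the weight of the jobs with $\ell_j>\ell$, let $U^*_\ell$ be the weight of those with $c_j^*>2^\ell$, and let $V_\ell$ be the weight of those with $\ell_j=\ell$. Consider the jobs with $\ell_j>\ell$ that the optimal schedule completes on machine $i$ by time $2^\ell$, and suppose there is at least one. Their total volume is at most $2^\ell\sigma_ib_i$. Each is admissible for bin $(\ell,i)$, so that bin was already closed when the job was considered. The bin therefore holds at least twice their volume, and every job in it has a ratio $w/v$ at least as large as each of theirs. So they weigh at most half as much as the bin. Summing over the machines gives
\[
U_\ell\le U^*_\ell+V_\ell/2 .
\]
Multiply by $2^\ell$ and sum over all integers $\ell$. With $X=\sum_jw_j2^{\ell_j}$, we obtain $X\le2\,\OPT+X/2$. Hence $\sum_jw_j\bar c_j=16X\le64\,\OPT$.

No job is admissible below level $-B$. At level $3B$, every job is admissible for some bin and no bin ever closes. Thus only $O(B)$ levels matter. If a job is admissible for an open bin of some level and chain, then it is admissible for the strongest open bin of that level and chain. We always use that bin, so one pointer per level and chain suffices. Each job then needs $O(\kappa B)$ tests.
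\end{proof}

\begin{proofof}{Theorem~\ref{thm:main}}
The jobs kept in phase $k$ run within $[O_k,O_k+H_k)$, and its other jobs run within $[O_k+H_k,O_k+H_k+T_k)$. Since $O_k\le H_k$ and $T_k\le H_k$, the phase ends by $3H_k=O_{k+1}$. Each part is a delayed feasible partial schedule, so the whole schedule is feasible.

Fix a job $j$, and recall that $\bar c_j$ is a power of two. As the shift ranges over its $L$ values, the threshold $T_{k-1}$ of the phase that contains $j$ takes the values $\bar c_j/2,\bar c_j/4,\dots,\bar c_j/2^L$. Their average is less than $\bar c_j/L$. By Lemma~\ref{lem:seed}, the chosen shift satisfies
\begin{equation}\label{eq:offset}
\sum_kO_kW_k\le\frac3{\epsilon L}\sum_jw_j\bar c_j\le\epsilon\,\OPT .
\end{equation}

For $j\in J_k$, let $\hat c_j$ be its completion time before the delay if it is kept, and let $\hat c_j=H_k$ otherwise. The reward obtained in phase $k$ is $\sum_{j\in J_k}w_j(H_k-\hat c_j)$. The optimal schedule, restricted to $J_k$, has reward at least $\sum_{j\in J_k}w_j(H_k-c^*_j)$. Since $\eta H_k=O_k/3$, Theorem~\ref{thm:bounded} gives
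\begin{equation}\label{eq:phase}
\sum_{j\in J_k}w_j\hat c_j\le\sum_{j\in J_k}w_jc_j^*+O_kW_k/3 .
\end{equation}
In the final schedule, every job $j\in J_k$ completes by $O_k+(1+\epsilon)\hat c_j$. For a job that is not kept, this holds because $T_k=\epsilon H_k$. By \eqref{eq:offset} and \eqref{eq:phase}, the cost is at most
\[
\epsilon\,\OPT+(1+\epsilon)(1+\epsilon/3)\OPT\le(1+3\epsilon)\OPT .
\]

The chains are sorted once. By Theorem~\ref{thm:bounded}, phase $k$ then takes time $|J_k|\,B^{O(1)}$ times a function of $\kappa$ and $\epsilon$. The phases partition the jobs, which gives the stated running time.
\end{proofof}

\section{Conclusions and Future Work}
Weighted completion time on identical capacitated machines admits an EPTAS with a near-linear running time, for every number of machines. The same holds with release dates and with heterogeneous machines that form a bounded number of chains. When every demand equals the common capacity, the basic model is the strongly $\mathcal{NP}$-hard non-capacitated problem~\cite{gj}. The dependence on $1/\epsilon$ therefore cannot be made polynomial unless $\mathcal P=\mathcal{NP}$.

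We leave three questions open. The first is whether the dependence on $1/\epsilon$ can be made singly exponential; in our scheme it is a tower of exponentials. The second is whether the dependence on $\kappa$ can be removed. The constant ratio of Lemma~\ref{lem:seed} does not depend on $\kappa$, but the number of single groups does. The third is to determine the exact ratio of WSVF for each fixed $\alpha>0$.

\appendix
\section*{Appendix: Sharper bounds for the list algorithms}
Here we work in the basic model, with the common capacity scaled to $1$. We recall the two algorithms of~\cite{ccz}. WSVF takes the jobs in non-decreasing order of $v_j/w_j$. It starts each job at the earliest time at which some machine has room for it throughout its duration. Hybrid-WSVF, defined for $M\ge2$, applies WSVF to the jobs with $d_j\le\frac12$ on $M_1=\lceil2(M-2)/3\rceil+1$ machines. It applies WSPT to the other jobs on the remaining $M_2=M-M_1$ machines. Define
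\[
\rho(\beta)=\begin{cases}\frac12\bigl(\beta+\sqrt{\beta^2+(2-\beta)^2}\bigr)&\text{if }1\le\beta\le2,\\ \beta&\text{if }\beta\ge2.\end{cases}
\]

\begin{theorem}\label{thm:wsvf}
In the basic model, if all demands are at most $\alpha<1$, then WSVF is a $\rho\bigl(\frac1{1-\alpha}\bigr)$-approximation.
\end{theorem}

\begin{theorem}\label{thm:hybrid}
In the basic model with $M\ge2$, the worst-case ratio of Hybrid-WSVF lies between $M/M_2$ and $\max\{2M/M_1,M/M_2\}$. Both bounds are $3+O(1/M)$, and both equal $3$ when $3$ divides $M$.
\end{theorem}

As $\alpha\to0$, the bound of Theorem~\ref{thm:wsvf} tends to $(1+\sqrt2)/2$. This limit cannot be improved. If all demands equal $1/k$, then WSVF is WSPT on $kM$ non-capacitated machines, whose worst-case ratio tends to $(1+\sqrt2)/2$ as $k\to\infty$~\cite{kk}.

Both theorems rest on one comparison. Inequality \eqref{eq:lower} in its proof is a continuous counterpart of the water-level bound in~\cite[Lemma~1]{asv}.

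\begin{lemma}\label{lem:compare}
Let $\beta\ge1$ and $K>0$. Consider two schedules of the same jobs, with intervals $[s_j,c_j)$ and $[s^*_j,c^*_j)$. Suppose that in the first, the total demand in process is at least $K/\beta$ throughout $[0,s)$, where $s=\max_js_j$. Suppose that in the second it never exceeds $K$. Then $\sum_jv_jc_j\le\rho(\beta)\sum_jv_jc^*_j$.
\end{lemma}
\begin{proof}
If $s=0$, then $c_j=p_j\le c^*_j$ for all $j$, so assume $s>0$. Let $\rho=\rho(\beta)>1$ and $z=\rho-(2-\beta)^+/2$. Then
\begin{equation}\label{eq:z}
0<z\le\rho,\qquad z^2\le2\rho(\rho-1),\qquad2\rho z-z^2=\beta\rho .
\end{equation}
For $\beta\ge2$ this is immediate from $z=\rho=\beta$. For $\beta\le2$, the last two relations hold with equality because $(2-\beta)^2/4=\rho^2-\beta\rho$. Let $\lambda=s/z$. For both schedules we use the identity $p_jc_j=\int_{s_j}^{c_j}t\,dt+p_j^2/2$.

In the second schedule, $\sum_jd_j\int_{s_j^*}^{c_j^*}(\lambda-t)^+dt\le K\lambda^2/2$. Since $t+(\lambda-t)^+=\max\{t,\lambda\}$ is non-decreasing in $t$, we get
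\begin{equation}\label{eq:lower}
\sum_jv_jc_j^*\ge\sum_jd_j\varphi(p_j)-\frac{K\lambda^2}2,\qquad\text{where }\varphi(p)=\int_0^p\max\{t,\lambda\}\,dt+\frac{p^2}2 .
\end{equation}
We have $\varphi(p)\ge\lambda p+p^2/2$, with equality for $p\le\lambda$, and $\varphi(p)=p^2+\lambda^2/2$ for $p\ge\lambda$.

For the first schedule, let $\psi(t)=\rho\lambda$ for $t<s$ and $\psi(t)=t$ for $t\ge s$. Since $s\le\rho\lambda$, we have $\psi(t)\ge t$. By the assumption on the demand in process and by \eqref{eq:z},
\[
\sum_jd_j\int_{s_j}^{c_j}(\psi(t)-t)\,dt\ge\frac K\beta\Bigl(\rho\lambda s-\frac{s^2}2\Bigr)=\frac{\rho K\lambda^2}2 .
\]
Hence
\[
\sum_jv_jc_j\le\sum_jd_j\Bigl(\int_{s_j}^{c_j}\psi(t)\,dt+\frac{p_j^2}2\Bigr)-\frac{\rho K\lambda^2}2 .
\]
In view of \eqref{eq:lower}, it remains to show that the expression in parentheses is at most $\rho\varphi(p_j)$.

Write $p=p_j$ and $e=(c_j-s)^+$. Since $s_j\le s$, we have $e\in[0,p]$, and the expression equals $\rho\lambda(p-e)+se+e^2/2+p^2/2$. This is convex in $e$, so it suffices to check the two endpoints. At $e=0$ it equals $\rho\lambda p+p^2/2\le\rho\varphi(p)$. At $e=p$ we must show that $z\lambda p+p^2\le\rho\varphi(p)$. For $p\ge\lambda$, this reads
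\[
(\rho-1)p^2-z\lambda p+\rho\lambda^2/2\ge0,
\]
which holds because the discriminant is non-positive by \eqref{eq:z}. For $p\le\lambda$, after division by $p$ it reads $z\lambda+p\le\rho\lambda+\rho p/2$. This inequality is affine in $p$. It holds at $p=0$ by \eqref{eq:z}, and at $p=\lambda$ by the previous case.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:wsvf}}
Number the jobs in WSVF order. We use the following property from~\cite{im,ccz}: at every time before $s_j$, the jobs $1,\dots,j-1$ occupy at least $1-\alpha$ of every machine.

For completeness, here is the argument. Let $D_i(t)$ be the demand of these jobs on machine $i$ at time $t$, and assume inductively that $\min\{D_i(t),1-\alpha\}$ is non-increasing in $t$. If $D_i(t)<1-\alpha$ for some $t<s_j$, then $D_i$ stays below $1-\alpha$ from time $t$ on, and job $j$ could have started at $t$. So $D_i\ge1-\alpha$ before $s_j$. It follows that adding job $j$ preserves the inductive assumption.

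Thus, for every $k$, Lemma~\ref{lem:compare} applies to the jobs $1,\dots,k$ with $K=M$ and $\beta=\frac1{1-\alpha}$. Let $\omega_k=w_k/v_k$ and $\omega_{N+1}=0$. The differences $\omega_k-\omega_{k+1}$ are non-negative, so the standard decomposition into prefixes gives
\[
\sum_jw_jc_j=\sum_k(\omega_k-\omega_{k+1})\sum_{j\le k}v_jc_j\le\rho(\beta)\sum_k(\omega_k-\omega_{k+1})\sum_{j\le k}v_jc^*_j=\rho(\beta)\,\OPT .\qedhere
\]
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:hybrid}}
We apply the preceding argument to each of the two job sets, comparing with the optimal schedule on all $M$ machines.

For a prefix of the jobs with $d_j\le\frac12$, the demand in process before the last start is at least $M_1/2$. So we may take $K=M$ and $\beta=2M/M_1\ge2$.

No two jobs with $d_j>\frac12$ can share a machine, so for this set we may treat all demands as $1$. The WSPT order is then the WSVF order. For each prefix, all $M_2$ machines are busy until the last start. So we may take $K=M$ and $\beta=M/M_2$, which is at least $2$ because $M_2\le M_1$.

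In both cases $\rho(\beta)=\beta$, and adding the two bounds gives the ratio $\max\{2M/M_1,M/M_2\}$.

For the lower bound, take $N$ jobs with $p_j=d_j=w_j=1$. The algorithm pays $N^2/(2M_2)+O(N)$, and the optimum is $N^2/(2M)+O(N)$. Finally, $M_1=2M/3+O(1)$ and $M_2=M/3+O(1)$, and the error terms vanish when $3$ divides $M$.
\end{proofof}

\end{document}
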